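# A critical dimension for the kernel classifier under integral curvature bounds

Claude

*Autonomous unpublished manuscript*

**Summary:** On a smooth closed Riemannian manifold of dimension $d$, Loubes and Pelletier proved that the kernel rule weighted by the inverse volume density is consistent for every distribution when $h_n\to0$ and $nh_n^d\to\infty$. We study, for $d\ge2$, what remains when the curvature is bounded above but controlled from below only in $L^p$. We first construct a metric on the torus, of class $W^{2,p}$ for all finite $p$, and a distribution with zero Bayes risk, for which the expected error tends to one for all such bandwidths. We then consider consistency uniformly over smooth manifolds satisfying these curvature bounds and bounds on volume and injectivity radius. Here the regression function is Lipschitz and balls of radius $r$ have probability $O(r^s)$. The bandwidth conditions are shown to be insufficient if $s<d-1+1/(2p+1)$. They are sufficient above this value when $d=2$, $p\ge1$, and when $d=3$, $p>3/2$.

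*AMS subject classification:* 62G20, 62H30, 53C21, 28A78

*Key words and phrases:* Classification, kernel rule, volume density, integral curvature, singular distribution

## 1 Introduction

Kernel methods for directions, rotations or shapes have to deal with a curved sample space. The kernel of Pelletier (2005, 2006) does so by dividing a function of the geodesic distance by the volume density $\theta$, the Jacobian of the exponential map. The asymptotic theory was developed further by Henry and Rodriguez (2009), and the correction remains in use; see Im and Jeon (2026). For other recent work on smoothing over manifolds, see Bae and Polonik (2026).

In classification, one predicts a label $Y\in\{0,1\}$ from an observation $X$, using $n$ independent copies of $(X,Y)$. Write $L_n$ for the probability of error of a rule given the sample, and $L^\star$ for the Bayes risk. The Euclidean kernel rule satisfies $L_n\to L^\star$ almost surely, for every distribution, when $h_n\to0$ and $nh_n^d\to\infty$ (Devroye and Krzyżak, 1989; Devroye et al., 1996). Loubes and Pelletier (2008) proved the same for the corrected kernel on a smooth closed manifold. In particular, $X$ is not required to have a density.

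The geometry enters their proof through covering numbers and two-sided bounds on $\theta$. An upper curvature bound gives the lower bound on $\theta$, and a lower curvature bound gives the upper one. For volumes and covering numbers, the lower curvature bound can be replaced by an $L^p$ bound with $p>d/2$ (Petersen and Wei, 1997). It is natural to ask whether the same is true of the classifier.

The answer is negative for every finite $p$, and the rule can even be asymptotically always wrong. The failure is governed by how singular the law of $X$ is. Suppose that balls of radius $r$ have probability $O(r^s)$, and put

$$s^\star=d-1+\frac1{2p+1}.$$

Over the classes of smooth manifolds and Lipschitz regression functions defined in Section 2, the usual bandwidth conditions do not give uniform consistency when $s<s^\star$. They do when $s>s^\star$, for surfaces with $p\ge1$ and for three-manifolds with $p>3/2$. For $d\ge4$ and $p>d/2$, we place the threshold between $s^\star$ and $d-1+1/(p+1)$. We know of no earlier study of this rule for singular distributions under integral curvature bounds.

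Several ideas are borrowed. Lemma 4.1 adapts the comparison argument of Petersen and Wei (1997). Lemma 4.3 is the positivity of the normal operator of the geodesic X-ray transform (see Pestov and Uhlmann, 2005), obtained from the invariance of the Liouville measure as in Croke (1980). The value $d-1$ is familiar from slicing and radial projection theorems (Mattila, 1995; Orponen, 2019). Our splitting of a measure into coarse and fine parts is in the spirit of the high–low method of Guth et al. (2019), with curvature comparison in place of Fourier analysis.

Section 2 fixes the notation. The results are stated in Section 3 and proved in Section 4.

## 2 Notation and definitions

Let $(M,g)$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$, with distance $d_g$, volume measure $v$ and open balls $B(x,r)$. Let $\rho(x)$ be the least nonnegative number such that $\mathrm{Ric}\ge-(d-1)\rho(x)g$ at $x$.

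For $r=d_g(x,y)<\mathrm{inj}(M)$, consider $d-1$ normal Jacobi fields along the shortest geodesic from $x$ to $y$, vanishing at $x$ and with orthonormal initial derivatives. Let $J(x,y)$ be the volume they span at $y$. The volume density is $\theta_x(y)=J(x,y)/r^{d-1}$, and it is symmetric in $x$ and $y$. We use three standard facts (Chavel, 1993).

* **Günther.** If $\sec\le1$, then $J/\sin^{d-1}r$ is at least $1$ and is nondecreasing along geodesics from $x$, for $r<\min\{\mathrm{inj}(M),\pi\}$.
* **Bishop.** Along geodesics from $x$, the function $j=J^{1/(d-1)}$ satisfies $j''\le\rho j$.
* **Klingenberg.** If $\sec\le1$ and all closed geodesics have length at least $2$, then $\mathrm{inj}(M)\ge1$.

A *kernel* is a continuous function $K:[0,\infty)\to[0,\infty)$ which is positive on $[0,1/2]$ and vanishes on $[1,\infty)$. A sequence $h_n\in(0,1/2]$ is *admissible* if $h_n\to0$ and $nh_n^d\to\infty$. The rule of Loubes and Pelletier predicts $1$ at $x$ exactly when

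$$\sum_{i=1}^n(2Y_i-1)\,W_i(x)>0,\qquad W_i(x)=\frac{K\big(d_g(x,X_i)/h_n\big)}{\theta_x(X_i)}.\tag{2.1}$$

From now on $L_n$ refers to this rule. We denote by $\mu$ the law of $X$ and set $\eta(x)=\mathbf P(Y=1\mid X=x)$.

Fix constants $V>2^d$ and $A\ge2$. For $1\le p<\infty$ and $0<s\le d$, let $\mathcal P(p,s)$ be the class of manifolds as above, together with laws of $(X,Y)$, such that

* **(H1)** $\sec\le1$ and $\mathrm{inj}(M)\ge1$;
* **(H2)** $\int_M(1+\rho^p)\,dv\le V$;
* **(H3)** $\mu(B(x,r))\le Ar^s$ for all $x\in M$ and $r>0$;
* **(H4)** $\eta$ is $1$-Lipschitz.

The rule is *uniformly consistent* if

$$R_n(p,s)=\sup_{\mathcal P(p,s)}\big(\mathbb EL_n-L^\star\big)\longrightarrow0.$$

Finally, we put $\sigma=s-d+1$, and we write $\mathbb T^d=(\mathbb R/2\mathbb Z)^d$, with flat metric $g_0$.

## 3 Limits of the kernel classification rule

The first result concerns one metric and one distribution.

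**Theorem 3.1** *For every $d\ge2$ there exist a metric $g$ on $\mathbb T^d$, a compact set $Z$ and a law of $(X,Y)$ on $Z\times\{0,1\}$ with the following properties.*

1. *The metric is smooth off $Z$. It is the limit, in $W^{2,p}$ for every finite $p$, of smooth metrics satisfying (H1).*
2. *Two distinct points of $Z$ are joined by a unique shortest path. Its interior avoids $Z$ and the curvature is bounded along it, so that $\theta$ is defined by Jacobi fields as in Section 2.*
3. *We have $L^\star=0$, but $\mathbb EL_n\to1$ for every kernel and every admissible sequence.*

This metric is $C^{1,\alpha}$ for every $\alpha<1$. By contrast, the exponential maps of a $C^{1,1}$ metric are locally bi-Lipschitz (Kunzinger et al., 2014). We now return to smooth manifolds and measure how singular $\mu$ must be for the rule to fail.

**Theorem 3.2** *Let $d\ge2$ and $1\le p<\infty$. For any kernel and any admissible sequence,*

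$$\liminf_{n\to\infty}R_n(p,s)\ge\tfrac18$$

*in each of the following cases:*

*(a) $s\le d-1$;*

*(b) $d-1<s<s^\star$ and $nh_n^D\to0$, where $D=1+\dfrac{(d-1)(d-s)}{2p\sigma}>d$.*

**Theorem 3.3** *Suppose that $p>d/2$, or that $d=2$ and $p=1$. Let $s>d-1$. For any kernel and any admissible sequence, $R_n(p,s)\to0$ in each of the following cases:*

*(a) $nh_n^{s/\sigma}\to\infty$;*

*(b) the parameters satisfy*

$$(d-s)\left(\frac1{p\sigma}+\frac{(d-3)_+}{s}\right)<2.\tag{3.1}$$

For $d\le3$, condition (3.1) is exactly $s>s^\star$. For $d\ge4$, it holds whenever $\sigma\ge1/(p+1)$. The two theorems therefore give the following.

**Corollary 3.4** *Suppose that $p>d/2$, or that $d=2$ and $p=1$.*

1. *Some admissible sequence makes the rule uniformly consistent if and only if $s>d-1$.*
2. *Let $d\in\{2,3\}$. Every admissible sequence makes the rule uniformly consistent if $s>s^\star$, and this is false if $s<s^\star$.*

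For example, consider all metrics on the two-torus satisfying (H1) with area at most $5$. The Gauss–Bonnet formula gives (H2) with $p=1$ and $V=10$. The examples proving Theorem 3.2 are tori with area tending to $4$. Hence for this class, which involves no lower curvature bound, the critical value of $s$ is $4/3$.

The failures are caused by the factor $1/\theta$. Without it, the argument of Loubes and Pelletier needs only covering bounds, and so applies to the metric of Theorem 3.1. Likewise, the uncorrected rule is uniformly consistent for all $s$; see the end of Section 4.5.

We do not decide the case $s=s^\star$, the exact threshold for $d\ge4$, or the best bandwidth condition for $d-1<s<s^\star$.

## 4 Proofs

Section 4.1 contains two lemmas on the volume density. Section 4.2 bounds from below the mass seen by the kernel. The theorems are proved in Sections 4.3 to 4.5. Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $d,p,s,A,V$ and $K$.

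### 4.1 Volume density

Under (H1), for $r=d_g(x,y)<1$, set

$$u(x,y)=1-\frac{\sin^{d-1}r}{J(x,y)}\in[0,1].$$

Then $1-u\le1/\theta\le C$. Let $\kappa$ be the measure $(1+\rho^p)\,v$.

**Lemma 4.1** *Assume (H1) and (H2), with $p>d/2$ or $(d,p)=(2,1)$. For $x\in M$ and $0<r\le1$,*

$$\int_{B(x,r)}u(x,y)^p\,v(dy)\le Cr^{2p}\kappa(B(x,r)),\qquad cr^d\le v(B(x,r))\le Cr^d.$$

**Proof:** Along a unit speed geodesic from $x$, put $q(t)=J(t)^{1/(d-1)}/\sin t$, $\psi=q'/q$ and $k=1+\rho$. The inequalities of Günther and Bishop give $q\ge1$, $\psi\ge0$ and

$$\psi'+\psi^2+2\psi\cot t\le k.\tag{4.1}$$

Let $I=\int_0^rk^pJ\,dt$. We claim that

$$u(t)^pJ(t)\le Ct^{2p-1}I,\qquad 0<t<r.\tag{4.2}$$

Inequality (4.1) says that $(q'\sin^2t)'\le kq\sin^2t$. Integrating twice,

$$q(t)-1\le\int_0^tk(a)q(a)\sin^2a\,(\cot a-\cot t)\,da\le\int_0^tk(a)q(a)\sin a\,da.\tag{4.3}$$

If $(d,p)=(2,1)$, then $uJ=(q-1)\sin t\le tI$, as claimed.

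Now let $p>d/2$, and suppose first that $q(t)\le2$. By (4.3), Hölder's inequality and $J(a)\ge ca^{d-1}$,

$$u(t)\le(d-1)(q(t)-1)\le C\int_0^tk(a)\,a\,da\le Ct^{2-d/p}I^{1/p}.$$

Since $J(t)\le Ct^{d-1}$, this gives (4.2).

Suppose next that $q(t)>2$. From (4.1) and $J'/J=(d-1)(\psi+\cot t)$ we get

$$(\psi^{2p-1}J)'\le(2p-1)k\psi^{2p-2}J-(2p-d)\psi^{2p}J,$$

where the nonpositive term $-(4p-d-1)\psi^{2p-1}J\cot t$ has been dropped. Integration and Hölder's inequality give $\int_0^t\psi^{2p}J\le CI$. Thus $Q=q^{(d-1)/(2p)}$ satisfies $\int_0^tQ'(a)^{2p}a^{d-1}da\le CI$. By Hölder's inequality again,

$$(Q(t)-1)^{2p}\le Ct^{2p-d}I.$$

As $q(t)>2$, we have $Q(t)\le C(Q(t)-1)$. Hence $J(t)\le t^{d-1}Q(t)^{2p}\le Ct^{2p-1}I$, which proves (4.2).

Integrating (4.2) over $t$ and over directions yields the first assertion. The lower volume bound follows from Günther's inequality. For the upper bound, $J(t)\le2t^{d-1}$ wherever $u\le1/2$. By the first assertion, the rest of the ball has volume at most $Cr^{2p}V\le Cr^d$. □

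The next lemma shows that $\theta$ can nevertheless be very large along one geodesic.

**Lemma 4.2** *Let $0<b<r\le1/10$, let $e$ be a unit vector, and let $\Theta,\varepsilon>0$ and $1\le p<\infty$. There is a smooth $f\ge0$, compactly supported in the Euclidean ball $B(0,b)$, such that*

$$\|f\|_{C^1}+\|D^2f\|_{L^p}\le\varepsilon,\qquad D^2f\ge-\varepsilon g_0,$$

*and the segment from $-re$ to $re$ is a geodesic of $e^{2f}g_0$ along which $\theta_{-re}(re)>\Theta$.*

**Proof:** Take $e$ as the first coordinate vector. Let $0\le\chi\le1$ be a smooth cutoff, compactly supported in $B(0,b)$ and equal to $1$ on $B(0,b/2)$. Set

$$f(x)=\chi(x)S(x_2),\qquad S(t)=\lambda^2w\big(\sqrt{t^2+w^2}-w\big).$$

On the $x_1$-axis, $f$ and $df$ vanish and $D^2f=\lambda^2\chi\,dx_2^2$. So the axis is a geodesic. The Jacobi equation along it is $j''=\lambda^2\chi j$ in the direction $x_2$, and $j''=0$ in the other normal directions. Therefore

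$$\theta_{-re}(re)\ge\frac{\sinh(\lambda b)}{2r\lambda}$$

for every $w$. Fix $\lambda$ so that this exceeds $\Theta$, and let $w\to0$. Then $\|f\|_{C^1}=O(w)$ and $D^2f=\chi S''\,dx_2^2+O(w)$. Moreover $0\le S''\le\lambda^2$, and $S''(t)\to0$ for $t\ne0$. Dominated convergence completes the proof. □

We also note a criterion for (H1).

$$\text{If $f\ge0$ is smooth on $\mathbb T^d$, $|\nabla f|\le\tfrac14$ and $D^2f\ge-\tfrac14g_0$, then $e^{2f}g_0$ satisfies (H1).}\tag{4.4}$$

Indeed, the plane with Euclidean orthonormal basis $(a,a')$ has sectional curvature

$$e^{-2f}\big(-D^2f(a,a)-D^2f(a',a')+(\partial_af)^2+(\partial_{a'}f)^2-|\nabla f|^2\big)\le\tfrac12.$$

Noncontractible loops have length at least $2$. Geodesics have Euclidean curvature at most $|\nabla f|$, so contractible closed geodesics have length at least $8\pi$ by Fenchel's theorem. Klingenberg's lemma now applies.

### 4.2 Auxiliary results

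In this section we work in $\mathcal P(p,s)$ under the hypotheses of Theorem 3.3, so that $0<\sigma\le1$. Inside double integrals, $r$ stands for $d_g(x,y)$.

Call a finite signed measure $\alpha$ *regular* if $|\alpha|(B(x,t))\le C_\alpha t^s$ for all $x$ and $t$. Summing over dyadic shells gives

$$\int_{B(x,w)}d_g(x,y)^{1-d}\,|\alpha|(dy)\le CC_\alpha w^\sigma.\tag{4.5}$$

For $w\le1$, let $\alpha_w$ be obtained by spreading the mass at each point $y$ uniformly, with respect to $v$, over $B(y,w)$. By Lemma 4.1,

$$\left|\frac{d\alpha_w}{dv}\right|\le CC_\alpha w^{s-d},\qquad|\alpha_w|(B(x,t))\le CC_\alpha t^s.\tag{4.6}$$

The second bound follows from the first if $t\le w$, and from $|\alpha_w|(B(x,t))\le|\alpha|(B(x,2t))$ otherwise. For a symmetric function $G$ on $M\times M$, write $G[\alpha,\beta]=\iint G\,d\alpha\,d\beta$.

**Lemma 4.3** *Let $0<T\le1$ and $G_T(x,y)=(T-r)_+/J(x,y)$, understood as $0$ for $r\ge T$. Then $G_T[\alpha,\alpha]\ge0$ for every regular $\alpha$.*

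**Proof:** Suppose first that $\alpha=Fv$ with $F$ bounded. Let $\gamma_\xi$ be the geodesic with initial unit vector $\xi$. The Liouville measure $d\xi$ is invariant under the geodesic flow, so

$$\int\left(\int_0^TF(\gamma_\xi(t))\,dt\right)^2d\xi=2\int_0^T(T-t)\int F(\gamma_\xi(0))F(\gamma_\xi(t))\,d\xi\,dt.$$

In polar coordinates, the right-hand side equals $2G_T[\alpha,\alpha]$.

In general, apply this to $\alpha_w$, which converges weakly to $\alpha$ as $w\to0$. The function $G_T$ is continuous off the diagonal and bounded by $Cr^{1-d}$. By (4.5) and (4.6), the set $\{r<t\}$ contributes $O(t^\sigma)$ uniformly in $w$. Hence $G_T[\alpha_w,\alpha_w]\to G_T[\alpha,\alpha]$. □

The main estimate concerns the quantity

$$m_h(x)=\int_{B(x,h/2)}\frac{\mu(dy)}{\theta_x(y)}.$$

**Lemma 4.4** *For every $\varepsilon>0$ there exist $c_\varepsilon,h_\varepsilon>0$ such that, throughout $\mathcal P(p,s)$ and for all $h\le h_\varepsilon$,*

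$$\mu\{m_h\le c_\varepsilon h^{s/\sigma}\}\le\varepsilon.$$

*Under (3.1), the same holds with $h^d$ in place of $h^{s/\sigma}$.*

**Proof:** Constants may now depend on $\varepsilon$. Suppose that $E=\{m_h\le\tau\}$ satisfies $\mu(E)>\varepsilon$. We must bound $\tau$ from below.

*Step 1: localization.* Let $R=h/8$ and take a maximal $R$-separated set $\{z_i\}$. The balls $B(z_i,R)$ cover $M$. By Lemma 4.1 the balls $B(z_i,8R)$ have bounded overlap, so $\sum_i\kappa(B(z_i,8R))\le C$. Hence one of the centers, say $z$, satisfies

$$a:=\mu(E\cap B(z,R))\ge c\,\kappa(B(z,8R))\ge ch^d.\tag{4.7}$$

Let $\nu$ be the restriction of $\mu$ to $E\cap B(z,R)$. This set has diameter less than $h/2$, so

$$\iint\theta^{-1}\,d\nu\,d\nu\le\tau a.\tag{4.8}$$

*Step 2: the first assertion.* Let $\beta$ be the restriction of $v$ to $B(z,2R)$. In polar coordinates, $\int G_R(x,y)\,v(dy)=c_dR^2$ for every $x$, with $c_d$ depending only on $d$. Therefore $G_R[\nu,\beta]=c_dR^2a$ and $G_R[\beta,\beta]\le CR^{d+2}$. Lemma 4.3 allows us to use the Cauchy–Schwarz inequality, which gives $G_R[\nu,\nu]\ge cR^{2-d}a^2$. By (4.7),

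$$cha\le\iint\theta^{-1}r^{1-d}\,d\nu\,d\nu\le Caw^\sigma+w^{1-d}\tau a$$

for any $w>0$. For the second inequality we split the integral at $r=w$ and used (4.5) and (4.8). Taking for $w$ a small multiple of $h^{1/\sigma}$ yields

$$\tau\ge ch^{1+(d-1)/\sigma}=ch^{s/\sigma}.$$

This proves the first assertion, and also the second if $s=d$. Assume from now on that $s<d$ and that (3.1) holds.

*Step 3: smoothing one variable.* Put

$$P=\frac{(1-r)_+}{\sin^{d-1}r},\qquad U=Pu\ge0,$$

both understood as $0$ for $r\ge1$, so that $G_1=P-U$. Let $w\le R$ and $\alpha=\nu-\nu_w$. Lemma 4.3 gives $U[\alpha,\alpha]\le P[\alpha,\alpha]$. Since $U[\nu_w,\nu_w]\ge0$,

$$U[\nu,\nu]\le P[\alpha,\alpha]+2U[\nu,\nu_w].\tag{4.9}$$

The first term on the right involves only distances. The second involves a bounded density, to which Lemma 4.1 applies.

To bound the first term, fix $x$ and couple $\nu$ with $\nu_w$ by pairs $(y,y')$ with $d_g(y,y')<w$. By (4.5) and (4.6), the pairs with $d_g(x,y)<2w$ contribute at most $Cw^\sigma$ to $|\int P(x,\cdot)\,d\alpha|$. For the other pairs,

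$$|P(x,y)-P(x,y')|\le Cw\,d_g(x,y)^{-d}.$$

As $s<d$, they contribute at most $Cw\cdot w^{s-d}=Cw^\sigma$. Thus, by (4.7),

$$P[\alpha,\alpha]\le Caw^\sigma\le Ca^2h^{1-d}\,\frac{w^\sigma}h.\tag{4.10}$$

For the second term, put $N(t)=\min\{a,t^s\}$. Both $\nu$ and $\nu_w$ give mass at most $CN(t)$ to every ball of radius $t$. For $t\le4R$, we use successively (4.6) with Lemma 4.1, Fubini's theorem, and (4.7):

$$\begin{aligned}\iint_{r<t}u^p\,d\nu\,d\nu_w&\le Cw^{s-d}t^{2p}\int\kappa(B(x,t))\,\nu(dx)\\&\le Cw^{s-d}t^{2p}N(t)\,\kappa(B(z,8R))\\&\le Cw^{s-d}t^{2p}aN(t).\end{aligned}$$

The set $\{r<t\}$ has $\nu\otimes\nu_w$-measure at most $CaN(t)$. Hölder's inequality therefore gives

$$\iint_{r<t}u\,d\nu\,d\nu_w\le Cw^{-(d-s)/p}\,t^2aN(t).$$

All pairs charged by $\nu\otimes\nu_w$ have $r<4R$. Summing over the scales $t=2^{2-i}R$, $i\ge0$, we obtain

$$U[\nu,\nu_w]\le Caw^{-(d-s)/p}\sum_tt^{3-d}N(t).$$

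*Step 4: choice of $w$.* By (3.1), we can fix $b\in[0,s]$ with $b>d-3$, and $\gamma>1/\sigma$, such that

$$\zeta:=2-(d-s)\left(\frac\gamma p+\frac bs\right)>0.$$

By (4.7), $N(t)\le a^{1-b/s}t^b\le Cah^{-db/s}t^b$. The last sum is then at most $Cah^{3-d-b(d-s)/s}$. Take $w=h^\gamma$, which is less than $R$ for small $h$. With (4.9) and (4.10), this gives

$$U[\nu,\nu]\le Ca^2h^{1-d}\big(h^{\gamma\sigma-1}+h^\zeta\big).$$

On $B(z,R)\times B(z,R)$ we have $P\ge ch^{1-d}$. Hence $\iint u\,d\nu\,d\nu\le a^2/2$ for $h\le h_\varepsilon$. Since $\theta^{-1}\ge1-u$, inequality (4.8) yields $\tau\ge a/2\ge ch^d$. □

### 4.3 Proof of Theorem 3.1

We build a Cantor set on which $\theta$ is very large for most nearby pairs with equal labels. Balls and angles in the construction are Euclidean.

*The metric.* For $k\ge1$, let $(e_k,e_k')$ be the orthonormal basis of the $(x_1,x_2)$-plane obtained by rotating the standard one through the angle $2^{-k}$. The *cones of level $k$* are the four open double cones of half-angle $2^{-k-2}$ around the lines spanned by $e_k$, $e_k'$ and $e_k\pm e_k'$. All these cones, over all levels, are pairwise disjoint.

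Start with $r_1=1/10$. Given $r_k$, make three choices in turn.

1. Choose $b_k<r_k/10$ and consider the four closed balls of radius $b_k$ centered at $0$, $r_ke_k$, $-r_ke_k$ and $r_ke_k'$. Take $b_k$ so small that every vector joining two of these balls lies in the level $k$ cone around the line through their centers.
2. Let $f_k$ be given by Lemma 4.2 with $b=b_k$, $r=r_k$, $e=e_k$, $\Theta=16^k$, $\varepsilon=6^{-k}$ and $p=k$.
3. Choose $r_{k+1}\le b_k/2$ so small that the following holds whenever $x$ and $y$ are within $2r_{k+1}$ of $-r_ke_k$ and $r_ke_k$. The shortest geodesic of $e^{2f_k}g_0$ from $x$ to $y$ stays in $B(0,2r_k)$, its tangent makes an angle less than $2^{-k-2}$ with $e_k$, and $\theta_x(y)>16^k$.

The last choice is possible by (4.4) and smooth dependence on the endpoints.

To each word $\omega$ of length $k-1$ in the letters $+,-,*$, attach a center $z_\omega$ by

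$$z_\emptyset=0,\qquad z_{\omega\pm}=z_\omega\pm r_ke_k,\qquad z_{\omega*}=z_\omega+r_ke_k'.$$

Its *cell* is the closed ball of radius $2r_k$ around $z_\omega$, and its *bump* is $f_k(\cdot-z_\omega)$. The cell contains the support of the bump and the three child cells, and these four sets are disjoint. The nested cells define a Cantor set $Z$, which we identify with $\{+,-,*\}^{\mathbb N}$.

Let $f$ be the sum of all bumps and $g=e^{2f}g_0$. Define $g^{(j)}$ in the same way, using the levels $k\le j$ only. The bumps have disjoint supports, so each $g^{(j)}$ satisfies (H1) by (4.4). There are $3^{k-1}$ bumps at level $k$, each with $W^{2,p}$ norm $O(6^{-k})$ once $k\ge p$. The sum is locally finite off $Z$. This proves assertion 1.

*The geodesics.* Let $x,y\in Z$ have common prefix $\omega$ and first differ at position $k$. If their letters there are $+$ and $-$, let $\gamma$ be the translate of the geodesic in choice 3. Otherwise let $\gamma$ be the straight segment. Seen from either endpoint, $\gamma$ lies in a single cone of level $k$.

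By choice 1, $\gamma$ misses the third child cell of $\omega$. In the straight case it also misses the bump of $\omega$, as one sees from the starred endpoint. Since $\gamma$ stays in the cell of $\omega$, only the child cells containing $x$ and $y$ remain to be examined. In the first, all the bumps and all other points of $Z$ are seen from $x$ in cones of levels greater than $k$, again by choice 1. So $\gamma$ misses them. The same holds at $y$.

Thus $\gamma$ is a geodesic of $g^{(k)}$ of length less than $1$, hence the unique shortest path for $g^{(k)}$. Since $g\ge g^{(k)}$ with equality on $\gamma$, it is also the unique shortest path for $g$. The two metrics agree near each interior point of $\gamma$, which proves assertion 2. Moreover,

$$r_k\le d_g(x,y)\le4r_k,\qquad\begin{cases}\theta_x(y)>16^k&\text{if the two letters are $+$ and $-$,}\\ \theta_x(y)=1&\text{otherwise.}\end{cases}\tag{4.11}$$

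*The distribution.* Let the letters of $X$ be independent. The $k$th is $*$ with probability $4^{-k}$, and otherwise is $+$ or $-$ with equal probabilities. Then $\mu$ has no atoms, and $X$ has finitely many stars almost surely. Let $Y$ be the parity of their number, so that $L^\star=0$.

Fix $x$ with finitely many stars; constants may now depend on $x$. The probability that $X$ agrees with $x$ in the first $j-1$ letters lies between $c2^{-j}$ and $C2^{-j}$. Let $k=k(n)$ be the first index with $r_k\le h_n/8$. Then $k\to\infty$, so for large $n$ the point $x$ has no star at any position $j\ge k-1$.

Consider an observation that first differs from $x$ at position $j$. If $j\le k-2$, its weight is zero, because $r_j\ge20r_{k-1}>h_n$. Suppose that $j\ge k-1$ and that it has the same label as $x$. Then either its weight is at most $C16^{-j}$ by (4.11), or it has a star at $j$ and another one later. So the total weight in (2.1) of the correct label has mean at most

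$$Cn\sum_{j\ge k-1}2^{-j}16^{-j}\le Cn32^{-k}.$$

On the other hand, with probability at least $c8^{-k}$ an observation agrees with $x$ before position $k$, has a star at $k$, and has no later star. It then carries the opposite label, with weight at least $\min_{[0,1/2]}K$. Since $h_n<8r_{k-1}\le C20^{-k}$, we have $n8^{-k}\ge cnh_n\to\infty$.

By Chebyshev's inequality, the opposite label receives weight at least $cn8^{-k}$ with probability tending to one. By Markov's inequality, the correct label receives that much with probability $O(4^{-k})$. So the rule errs at $x$ with probability tending to one, and dominated convergence gives $\mathbb EL_n\to1$. □

### 4.4 Proof of Theorem 3.2

We place $\mu$ on thin, negatively curved slabs, where (2.1) reduces to the nearest neighbor rule.

*The parameters.* Write $h=h_n$ and put

$$H=2/\lfloor1/h\rfloor\in[2h,4h],\qquad\Delta=(nH)^{-1/(d-1)}.$$

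Admissibility gives $\Delta/h\to0$. We choose $w$ and $\lambda$ so that

$$\lambda\Delta\to\infty,\qquad\delta:=\lambda^{2p}w/H\to0.\tag{4.12}$$

In case (a), take $\lambda=\Delta^{-2}$ and $w=H\lambda^{-2p}/n$. In case (b), take $w=H^{1/\sigma}$ and put $\lambda_0=(H/w)^{1/(2p)}$. Then $(\lambda_0\Delta)^{1-d}=nH^D\to0$, so $\lambda=(\lambda_0/\Delta)^{1/2}$ satisfies (4.12). In both cases $\lambda\to\infty$, while $w/H$, $\lambda w$ and $w/\Delta$ tend to zero. Below, $n$ is large.

*The manifold.* Write points of $\mathbb T^d$ as $(t,y)$ with $y\in\mathbb T^{d-1}$, and let

$$g=dt^2+\varphi(t)^2|dy|^2.$$

Here $\varphi$ is even and $H$-periodic, with $\varphi(0)=1$ and $\varphi''=\varphi_1-\varphi_2$ on $[-H/2,H/2]$. The function $\varphi_1$ is $\lambda^2\cosh(\lambda t)$ times an even cutoff which equals $1$ on $[-w,w]$ and is supported in $[-2w,2w]$. The function $\varphi_2\ge0$ is smooth, even and compactly supported in $H/8<|t|<H/2$. It has the same integral as $\varphi_1$ and is bounded by $C\lambda^2w/H\le C\delta$. Then $\varphi$ is smooth, equals $\cosh(\lambda t)$ for $|t|\le w$, and satisfies on one period

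$$1\le\varphi\le1+C\delta,\qquad|\varphi'|\le C\delta,\qquad-C\delta\le\varphi''\le2\lambda^2\mathbf 1_{\{|t|\le2w\}}.$$

The sectional curvatures lie between $-\varphi''/\varphi$ and $-(\varphi'/\varphi)^2$. Hence $\sec\le C\delta$ and $\int\rho^p\,dv\le C\delta$, while the volume tends to $2^d$. Along a geodesic, $\varphi^2\dot y$ is constant, so no closed geodesic is contractible. Since $g\ge g_0$, closed geodesics have length at least $2$. Thus (H1) and (H2) hold.

*The distribution.* Let $\eta\equiv3/4$, so that (H4) holds and $L^\star=1/4$. Let $\mu$ be normalized Lebesgue measure on the slabs $\{\mathrm{dist}(t,H\mathbb Z)\le w\}$. Each slab has mass $H/2$.

A ball of radius $r\le1$ lies in a coordinate cube of side $2r$. Its mass is at most $r^{d-1}$, which gives (H3) in case (a). In case (b) we have $H=w^\sigma$. The mass is at most $r^{d-1}Hr/w\le r^s$ for $r\le w$, and at most $r^{d-1}(r+H/2)\le2r^s$ for $w\le r\le1$. So (H3) holds in both cases.

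*The weights.* Different slabs are more than $h$ apart. Let $x=(t,y)$ and $x'=(t',y')$ lie in the slab $|t|\le w$, at distance $r\le h$. Then

$$|y-y'|\le r\le|y-y'|+2w.\tag{4.13}$$

Lift the points to $\mathbb R^d$ with $|y-y'|\le h$, and let $\ell$ be a line through $y$ and $y'$. The strip $[-w,w]\times\ell$ is totally geodesic. It is isometric to the $w$-neighborhood of a geodesic in the plane of curvature $-\lambda^2$, which is convex. So it contains a geodesic from $x$ to $x'$ of length less than $1$, and this is the shortest one in $M$.

The normal Jacobi field tangent to the strip contributes the factor $\sinh(\lambda r)/\lambda$ to $J$. If $e$ is a constant unit vector of $\mathbb R^{d-1}$ orthogonal to $\ell$, then $e$ is a Killing field and $e/\varphi$ is parallel along the geodesic. Thus $\varphi$ solves the Jacobi equation in that direction. By reduction of order, each of the remaining $d-2$ fields contributes

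$$\varphi(t)\varphi(t')\int_0^r\varphi(t(a))^{-2}\,da=(1+O(\delta))\,r.$$

Consequently,

$$\theta_x(x')=(1+O(\delta))\,\frac{\sinh\lambda r}{\lambda r}.\tag{4.14}$$

*The risk.* Let $r_1\le r_2\le\cdots$ be the distances from $X$ to the observations in $B(X,h)$. By (4.13), for $r\le h$ the mass $\mu(B(X,r))$ lies between $c_d'H(r-2w)_+^{d-1}$ and $c_d'Hr^{d-1}$, where $c_d'$ depends only on $d$. Hence the points $r_i/\Delta$ converge in law to a Poisson process whose mean on $[0,z]$ is $c_d'z^{d-1}$. Also $\mathbb E\sum_ie^{-r_i/\Delta}\le C$.

Given $\varepsilon>0$, there are therefore constants $0<a<b$ such that, with probability at least $1-\varepsilon$ for large $n$,

$$a\Delta\le r_1\le b\Delta,\qquad r_2-r_1\ge a\Delta,\qquad\sum_ie^{-r_i/\Delta}\le b.$$

On this event $r_1\le h/2$ and $\lambda r_1\ge2$. The logarithmic derivative of $z/\sinh z$ is at most $-1/2$ for $z\ge2$. By (4.14), the total weight of the other observations, divided by that of the nearest one, is at most

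$$C\sum_{i\ge2}e^{-\lambda(r_i-r_1)/2}\le Cbe^b\,e^{-(\lambda\Delta/2-1)a}\longrightarrow0.$$

So with probability tending to one, the rule returns the label of the nearest observation. That label is independent of $Y$ and equals $1$ with probability $3/4$. Hence $\mathbb EL_n\to2\cdot\frac34\cdot\frac14=\frac38$, the nearest neighbor risk of Cover and Hart (1967). This exceeds $L^\star$ by $1/8$. □

### 4.5 Proof of Theorem 3.3

Write $h=h_n$, fix $x$, and put $\Gamma=|2\eta(x)-1|$. The weights $W_i(x)$ lie in $[0,C]$, and their mean $m$ is at least $cm_h(x)$. Suppose that $\Gamma\ge4h$ and $m>0$. By (H4), each variable

$$\mathrm{sign}(2\eta(x)-1)\,(2Y_i-1)W_i(x)$$

has mean at least $\Gamma m/2$ and variance at most $Cm$. By Chebyshev's inequality, the rule differs from the Bayes rule at $x$ with probability at most $\min\{1,C/(n\Gamma^2m)\}$.

The expected excess risk is the $\mu$-integral of $\Gamma$ times the probability of differing from the Bayes rule (Devroye et al., 1996, Theorem 2.2). Therefore

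$$\mathbb EL_n-L^\star\le4h+\int_M\min\left\{1,\frac C{\sqrt{nm_h(x)}}\right\}\mu(dx).\tag{4.15}$$

Let $\varepsilon>0$. For large $n$, Lemma 4.4 gives

$$R_n(p,s)\le4h+\varepsilon+C\big(c_\varepsilon nh^{s/\sigma}\big)^{-1/2},$$

and under (3.1) the exponent $s/\sigma$ may be replaced by $d$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves both parts. □

If $\theta$ is replaced by $1$ in (2.1), then (4.15) holds with $m_h(x)=\mu(B(x,h/2))$. Günther's inequality and (H2) provide a cover of $M$ by $Ch^{-d}$ balls of radius $h/4$. As in Lemma 4.5 of Loubes and Pelletier (2008), this gives $\int m_h^{-1}d\mu\le Ch^{-d}$. The expected excess risk of the uncorrected rule is thus at most $4h+C(nh^d)^{-1/2}$, without any use of (H3).

## References

[1] Bae, E. and Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

[2] Chavel, I. (1993). *Riemannian Geometry: A Modern Introduction*. Cambridge University Press.

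[3] Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, **Vol. 13**, pp. 21–27.

[4] Croke, C. B. (1980). Some isoperimetric inequalities and eigenvalue estimates. *Annales Scientifiques de l'École Normale Supérieure*, **Vol. 13**, pp. 419–435.

[5] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

[6] Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference*, **Vol. 23**, pp. 71–82.

[7] Guth, L., Solomon, N. and Wang, H. (2019). Incidence estimates for well spaced tubes. *Geometric and Functional Analysis*, **Vol. 29**, pp. 1844–1863.

[8] Henry, G. and Rodriguez, D. (2009). Kernel density estimation on Riemannian manifolds: asymptotic results. *Journal of Mathematical Imaging and Vision*, **Vol. 34**, pp. 235–239.

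[9] Im, C. J. and Jeon, J. M. (2026). Local Fréchet regression with Riemannian predictors. arXiv:2607.24293.

[10] Kunzinger, M., Steinbauer, R. and Stojković, M. (2014). The exponential map of a $C^{1,1}$-metric. *Differential Geometry and its Applications*, **Vol. 34**, pp. 14–24.

[11] Loubes, J.-M. and Pelletier, B. (2008). A kernel-based classifier on a Riemannian manifold. *Statistics & Decisions*, **Vol. 26**, pp. 35–51.

[12] Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

[13] Orponen, T. (2019). On the dimension and smoothness of radial projections. *Analysis & PDE*, **Vol. 12**, pp. 1273–1294.

[14] Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. *Statistics and Probability Letters*, **Vol. 73**, pp. 297–304.

[15] Pelletier, B. (2006). Nonparametric regression estimation on closed Riemannian manifolds. *Journal of Nonparametric Statistics*, **Vol. 18**, pp. 57–67.

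[16] Pestov, L. and Uhlmann, G. (2005). Two dimensional compact simple Riemannian manifolds are boundary distance rigid. *Annals of Mathematics*, **Vol. 161**, pp. 1093–1110.

[17] Petersen, P. and Wei, G. (1997). Relative volume comparison with integral curvature bounds. *Geometric and Functional Analysis*, **Vol. 7**, pp. 1031–1045.
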